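\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

\title{The Critical Hurst Index of Free CIR Processes Is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rough the noise in the free Cox-Ingersoll-Ross (CIR) equation of Fink, Port and Schl\"uchtermann can be before strict positivity is lost. The process is the square of the solution of $\mathrm{d}V=(aV^{-1}-bV)\dd t+\sigma\dd W$, where $a,b,\sigma>0$ are constants and $W$ is a free fractional Brownian motion with Hurst index $H$, free from the strictly positive initial value. For $H\ge\frac14$ its spectrum is bounded away from zero uniformly in time, for all coefficients. The scalar process, in contrast, needs the Feller condition already at $H=\frac12$. For $H<\frac14$ no condition on the coefficients suffices, since from every sufficiently small initial value the spectrum reaches zero in finite time. For $\frac14<H\le\frac12$ the best lower bound on the spectrum has the exact order $a^{(2+4H)/(4H-1)}$ as $a\to0$ with the other data fixed.
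\end{abstract}

\section{Introduction}

A model for the variance of an asset has to produce positive values. In the Heston model \cite{Hes} the variance is the Cox-Ingersoll-Ross (CIR) process \cite{CIR}, given by the stochastic differential equation (SDE)
\[
\mathrm{d}x(t)=(\tilde a-\tilde b\,x(t))\dd t+\tilde\sigma\sqrt{x(t)}\dd B(t),
\]
where $B$ is a Brownian motion. It avoids zero exactly under the Feller condition $2\tilde a\ge\tilde\sigma^2$ (cf.\ \cite{Fel}).

Observed volatility appears to be much rougher than Brownian motion, with a Hurst index $H$ near $0.1$ (cf.\ \cite{GJR}). One way to build a fractional CIR process is to drive the equation for $\sqrt{x}$ by a fractional Brownian motion and to square the solution. For $H>\frac12$ this process is strictly positive for all positive coefficients (cf.\ \cite{HNS,MY1}). By Feller's result this fails at $H=\frac12$. For $H<\frac12$ a continuation beyond the first zero is constructed in \cite{MY2}.

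For many assets the variance becomes a large matrix, and the limit of large dimension is described by free probability. Free stochastic calculus was developed in \cite{BS1}, and existence theorems for free SDEs with locally Lipschitz coefficients can be found in \cite{BS2,Kar,WY,JKN}. In this setting Fink, Port and Schl\"uchtermann \cite{FPS} introduced the free CIR equation
\begin{equation}\label{ito}
\mathrm{d}X=(\tilde a-\tilde bX)\dd t+\frac{\tilde\sigma}{2}\sqrt X\dd W+\mathrm{d}W\sqrt X\,\frac{\tilde\sigma}{2},
\end{equation}
driven by a free Brownian motion $W$. Their main theorem states that, under the Feller condition, every initial value with strictly positive spectrum gives a global solution with strictly positive spectrum. Building on it, Niu, Peng, Wei, Yin and Zeng \cite{NPWYZ} obtain uniqueness and a uniform upper bound for constant coefficients. They also assume the Feller condition, and their lower bound on the spectrum comes from compactness and depends on the time interval. Both papers work with a square-root process, which for scalar coefficients solves
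\begin{equation}\label{V}
\mathrm{d}V(t)=\big(aV(t)^{-1}-bV(t)\big)\dd t+\sigma\dd W(t),\qquad V(0)=V_0=\sqrt{X_0}.
\end{equation}
By the free It\^o formula, $X=V^2$ solves \eqref{ito} with $(\tilde a,\tilde b,\tilde\sigma)=(2a+\sigma^2,2b,2\sigma)$, and the Feller condition becomes $2a\ge\sigma^2$.

We ask how far this positivity theorem extends when $W$ is replaced by the free fractional Brownian motion of \cite{NT}. The argument of \cite{FPS} transfers positivity from the commutative equation, which suggests a barrier at $H=\frac12$. Our main result, Theorem~\ref{main}, shows that the barrier is at $H=\frac14$. For $H\ge\frac14$, the endpoint included, the spectrum stays uniformly away from zero for all constants $a,b,\sigma>0$. For $H<\frac14$ every choice of these constants has solutions with a finite lifetime. For $\frac14<H\le\frac12$ we also find the order of the gap between the spectrum and zero as $a\to0$. We treat only constant scalar coefficients, whereas \cite{FPS} also allows certain operator-valued ones. Our proofs do not use the results of \cite{FPS}.

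The value $\frac14$ also occurs in the work of Deya and Schott \cite{DS}. They construct a L\'evy area for the free fractional Brownian motion when $H>\frac14$ and show that its natural approximations do not converge when $H\le\frac14$. No L\'evy area is needed here: the noise in \eqref{V} is additive, and the equation is locally well posed for every $H$. To our knowledge, positivity for \eqref{V} has not been studied for $H\neq\frac12$.

\section{Free Probability and Free Fractional Brownian Motion}

We collect the facts that will be used and refer to \cite{NS} for background. Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. We write $\|P\|_p=\varphi(|P|^p)^{1/p}$, and $\|P\|$ for the operator norm. The set of self-adjoint elements with spectrum in $]0,\infty[$ is denoted by $\A_+$.

For a $C^1$ path $P(s)$ of self-adjoint elements and a $C^1$ function $F$, polynomial approximation gives $\frac{\mathrm d}{\mathrm ds}\varphi(F(P))=\varphi(F'(P)P')$. Hence, for self-adjoint $P,Q$,
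\begin{equation}\label{lip}
|\varphi(F(P))-\varphi(F(Q))|\le\|F'\|_\infty\|P-Q\|_1 .
\end{equation}
If $F$ is convex, Klein's inequality $\varphi(F(P)-F(Q))\ge\varphi(F'(Q)(P-Q))$, used in both directions, gives
\begin{equation}\label{klein}
|\varphi(F(P))-\varphi(F(Q))|\le\max\{\|F'(P)\|_2,\|F'(Q)\|_2\}\,\|P-Q\|_2 .
\end{equation}

\begin{definition}
A free fractional Brownian motion with Hurst index $H\in\,]0,1[$ is a centered semicircular family $(W(t))_{t\ge0}$ in $\A$ with
\[
\varphi(W(s)W(t))=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).
\]
\end{definition}

Throughout, $X_0=V_0^2$ with $V_0\in\A_+$ is free from $W$. Let $\HH$ be the $\|\cdot\|_2$-closed real span of the $W(t)$. Each $S\in\HH$ is a centered semicircular element of $\A$ with $\|S\|=2\|S\|_2$. In particular $\|W(t)-W(s)\|=2|t-s|^H$. We need three further facts.

\begin{itemize}
\item[(F1)] \emph{Integration by parts.} If $S\in\HH$ and $P$ is a word in $V_0$ and elements of $\HH$, then
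\[
\varphi(SP)=\sum_{P=P_1S'P_2}\varphi(SS')\varphi(P_1)\varphi(P_2),
\]
where the sum runs over the occurrences of letters $S'\in\HH$. This is an instance of the moment-cumulant formula (cf.\ \cite{NS}).

\item[(F2)] \emph{Local nondeterminism.} Let $0<h\le t$, and let $S$ be the component of $W(t)$ orthogonal to all $W(r)$ with $r\le t-h$. Then $\varphi(S^2)\ge ch^{2H}$ with $c=c(H)>0$. This is a property of the covariance and follows from the moving average representation in \cite{MVN}. Orthogonal subspaces of $\HH$ are free, so $S$ is free from the von Neumann algebra generated by $V_0$ and the $W(r)$, $r\le t-h$.

\item[(F3)] \emph{Subordination} (cf.\ \cite{Bia}). Let $Y$ be self-adjoint and free from a centered semicircular element $S$ of variance $v$. Then $g(z)=\varphi((Y+S-z)^{-1})$ satisfies $g(z)=\varphi((Y-z-vg(z))^{-1})$ in the upper half-plane.
\end{itemize}

The local theory of \eqref{V} does not depend on the nature of the noise.

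\begin{lemma}\label{local}
Let $N$ be a norm-continuous self-adjoint path with $N(0)=0$. Then
\[
V(t)=V_0+\int_0^t\big(aV(r)^{-1}-bV(r)\big)\dd r+N(t)
\]
has a unique maximal solution $V\in C([0,T_*[,\A_+)$. The element $V(t)$ lies in the $C^*$-algebra generated by $V_0$ and the $N(r)$, $r\le t$. On compact subintervals of $[0,T_*[$ the solution depends continuously on $N$ in the uniform norm. If $T_*<\infty$, then $\inf_{t<T_*}\min\spec V(t)=0$.
\end{lemma}

\begin{proof}
On $\{V\ge\eps\}$ the drift is Lipschitz with constant $a\eps^{-2}+b$. The first three statements follow from Picard iteration and Gronwall's lemma, applied to $V-N$. If $T_*<\infty$ and $V\ge\eps>0$ on $[0,T_*[$, then Gronwall's lemma bounds $\|V\|$. So $V-N$ is Lipschitz, $V$ has a limit in $\A_+$ at $T_*$, and the solution can be continued, a contradiction.
\end{proof}

Following the scalar construction in \cite{MY1}, we define the process through its square root.

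\begin{definition}
Let $V$ be the maximal solution of \eqref{V}, that is, the solution in Lemma~\ref{local} for $N=\sigma W$. The free fractional CIR process is $X=V^2$. We call $T_*$ its lifetime and
\[
\gamma=\inf_{t<T_*}\min\spec X(t)
\]
its gap.
\end{definition}

For every $H$ this process satisfies
\begin{equation}\label{strat}
\mathrm{d}X=2(a-bX)\dd t+\sigma\big(\sqrt X\circ\mathrm{d}W+\circ\,\mathrm{d}W\sqrt X\big),
\end{equation}
where the last bracket is integrated as one norm limit of trapezoidal sums. Indeed, let $\Delta$ denote the increment over an interval and $\overline V$ the mean of the two endpoint values. Then $\Delta X=\overline V\Delta V+\Delta V\,\overline V$. Since $Z=V-\sigma W$ is $C^1$, the sums of $\overline V\Delta Z+\Delta Z\,\overline V$ converge to $\int2(a-bX)\dd t$, which gives \eqref{strat}.

\section{Free fractional CIR equations}

The following theorem is our main result.

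\begin{theorem}\label{main}
Let $a,b,\sigma>0$ be constants, and let $X_0\in\A_+$ be free from the free fractional Brownian motion $W$ with Hurst index $H\in\,]0,1[$.
\begin{enumerate}
\item If $H\ge\frac14$, then $T_*=\infty$ and $\gamma>0$.
\item Let $H<\frac14$ and put $x_*=(\sigma a^{-H})^{2/(1-2H)}$. There are $c_H,C_H>0$, depending only on $H$, such that
\begin{align*}
\min\{\varphi(X_0),\,a/b\}\le c_Hx_*&\quad\Longrightarrow\quad T_*<\infty\text{ and }\gamma=0,\\
\min\{\min\spec X_0,\,a/b\}\ge C_Hx_*&\quad\Longrightarrow\quad T_*=\infty\text{ and }\gamma>0.
\end{align*}
\item Let $\frac14\le H\le\frac12$. There are $c,C>0$, depending only on $H,b,\sigma,X_0$, such that for all $a\in\,]0,1]$
\[
c\,a^{\frac{2+4H}{4H-1}}\le\gamma\le C\,a^{\frac{2+4H}{4H-1}}\quad\text{if }H>\tfrac14,
\qquad\qquad
0<\gamma\le Ce^{-c/a}\quad\text{if }H=\tfrac14 .
\]
\end{enumerate}
\end{theorem}

For scalar $X_0$ the two conditions in part 2 match up to the value of the constant. For $H=\frac14$ we do not determine the exact order of $\gamma$.

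The proof has two halves. In the first we derive an evolution equation for the spectral distribution of $V$, in which the memory of the noise appears as an interaction kernel (Proposition~\ref{flow}). If $V\ge\eps$ and $H<\frac12$, this kernel is at most of order $\eps^{4H-2}$ (Lemma~\ref{kernel}). Self-similarity bounds $\varphi(V^{-1})$ independently of $\eps$ (Lemma~\ref{apriori}). The force pushing the bottom of the spectrum towards zero is then at most of order $\eps^{4H-2}$, while the drift pushes back with $a/\eps$. An induction over inverse moments (Lemma~\ref{moments}) makes this comparison rigorous. At $H=\frac14$ the two orders agree, and we have to gain a power of $\log(1/\eps)$ (Theorem~\ref{lower}).

In the second half we show that the drift can keep $V$ positive only if $\varphi(V^{-1})$ is on average at least of order $1/a$. An inequality for free convolutions (Lemma~\ref{edge}) limits how much spectral mass can collect near zero, and for $H<\frac14$ it makes such large values impossible (Theorem~\ref{upper}).

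\medskip

Let $\mu_t$ be the distribution of $V(t)$ and put $m_p(t)=\varphi(V(t)^{-p})$. Let $\M=\A\,\bar\otimes\,\A^{\mathrm{op}}$ with the trace $\tau=\varphi\otimes\varphi$. For $0\le r\le t<T_*$ we define elements of $\M$ by
\[
A(t)=a\,V(t)^{-1}\otimes V(t)^{-1}+b,\qquad \partial_tJ(t,r)=-A(t)J(t,r),\qquad J(r,r)=1 .
\]
Since $A(t)$ is self-adjoint and $A(t)\ge b$, the propagator satisfies
\begin{equation}\label{J}
\partial_rJ(t,r)=J(t,r)A(r),\qquad\|J(t,r)\|\le e^{-b(t-r)} .
\end{equation}
With $w(s)=\sigma^2Hs^{2H-1}$ we put, for $t>0$,
\begin{equation}\label{K}
K(t)=w(t)J(t,0)+\int_0^tw(t-r)J(t,r)A(r)\dd r .
\end{equation}
The commuting elements $V(t)\otimes1$ and $1\otimes V(t)$ generate a copy of $L_\infty(\mu_t\otimes\mu_t)$ in $\M$. We denote by $k_t(x,y)$ the trace-preserving conditional expectation of $K(t)$ onto this algebra.

For $H=\frac12$ we have $k_t=\sigma^2/2$, and the next statement is the free Fokker-Planck equation of \cite{BS2}. For other $H$ we compute the correction term by integration by parts, as is done for classical Gaussian processes (cf.\ \cite{AMN}).

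\begin{proposition}\label{flow}
For $F\in C^2(]0,\infty[)$ the function $t\mapsto\int F\dd\mu_t$ is $C^1$ on $]0,T_*[$, and
\begin{equation}\label{FP}
\frac{\mathrm d}{\mathrm dt}\int F\dd\mu_t=\int F'(x)\Big(\frac ax-bx\Big)\dd\mu_t(x)+\iint\frac{F'(x)-F'(y)}{x-y}\,k_t(x,y)\dd\mu_t(x)\dd\mu_t(y).
\end{equation}
\end{proposition}

\begin{proof}
1. We first smooth the noise. Fix $T<T_*$ and let
\[
N_\delta(t)=\frac\sigma\delta\int_0^\delta\big(W(t+s)-W(s)\big)\dd s .
\]
This is a $C^1$ path in $\HH$, and it converges uniformly to $\sigma W$ as $\delta\to0$. We have $\|N_\delta(t)-N_\delta(r)\|_2^2=q_\delta(t-r)$ with the even $C^1$ function
\[
q_\delta(t)=\frac{\sigma^2}{\delta^2}\int_0^\delta\!\!\int_0^\delta\big(|t+s-s'|^{2H}-|s-s'|^{2H}\big)\dd s\dd s' .
\]
The function $w_\delta=q_\delta'/2$ is a mollification of the odd extension of $w$. So $w_\delta(0)=0$ and $w_\delta\to w$ in $L_1(0,T)$. Let $V_\delta,A_\delta,J_\delta,K_\delta$ be defined with $N_\delta,w_\delta$ in place of $\sigma W,w$. By Lemma~\ref{local} they exist on $[0,T]$ for small $\delta$. The first three converge uniformly in norm to $V,A,J$, and therefore $\int_0^T\|K_\delta-K\|\dd t\to0$.

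2. Fix $t\in\,]0,T]$ and put $S=N_\delta'(t)$. Differentiating the covariance gives
\[
\chi(r):=\varphi(SN_\delta(r))=w_\delta(t)-w_\delta(t-r).
\]
We make $\A\oplus\M$ a Banach algebra with the norm $\|P\|+\|\xi\|$ and the product
\[
(P,\xi)(Q,\eta)=\big(PQ,\,(P\otimes1)\eta+(1\otimes Q)\xi\big).
\]
Let $\mathcal G$ be the closed unital subalgebra generated by $(V_0,0)$ and the $(N_\delta(r),\chi(r))$. By (F1) and continuity,
\begin{equation}\label{ibp}
\varphi(SP)=\tau(\xi)\qquad\text{for all }(P,\xi)\in\mathcal G .
\end{equation}
For $f\in C^1(]0,\infty[)$ and $P\in\A_+$, let $\partial f(P)\in\M$ be the function $(f(x)-f(y))/(x-y)$ evaluated at $(P\otimes1,1\otimes P)$. Then
\begin{equation}\label{chain}
(P,\xi)\in\mathcal G\quad\Longrightarrow\quad\big(f(P),\partial f(P)\xi\big)\in\mathcal G .
\end{equation}
For polynomials this follows from the definition of the product. The general case follows by $C^1$ approximation on an interval containing $\spec P$. In particular, $\mathcal G$ contains $(P,\xi)^{-1}=(P^{-1},-(P^{-1}\otimes P^{-1})\xi)$.

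3. Let $\xi$ solve the linear equation $\xi(r)=\chi(r)-\int_0^rA_\delta(s)\xi(s)\dd s$. The pair $\mathbf V=(V_\delta,\xi)$ satisfies
\[
\mathbf V(r)=(V_0,0)+\int_0^r\big(a\mathbf V(s)^{-1}-b\mathbf V(s)\big)\dd s+(N_\delta(r),\chi(r)).
\]
The drift of this equation is locally Lipschitz on $\A_+\times\M$, and Picard iterations started in $\mathcal G$ remain in $\mathcal G$. Since $\mathcal G$ is closed, $\mathbf V(r)\in\mathcal G$ for all $r\le t$. Variation of constants and the identity $\int_0^tJ_\delta(t,r)A_\delta(r)\dd r=1-J_\delta(t,0)$ give
\[
\xi(t)=\chi(t)-\int_0^tJ_\delta(t,r)A_\delta(r)\chi(r)\dd r=K_\delta(t).
\]
By \eqref{ibp} and \eqref{chain} with $f=F'$ we obtain
\[
\frac{\mathrm d}{\mathrm dt}\varphi(F(V_\delta))=\varphi\big(F'(V_\delta)(aV_\delta^{-1}-bV_\delta)\big)+\tau\big(\partial F'(V_\delta)K_\delta\big).
\]
We integrate in $t$ and let $\delta\to0$. This gives the integrated form of \eqref{FP}. Its integrand is continuous for $t>0$, because $K$ is norm-continuous there.
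\end{proof}

From here until the end of the proof of Theorem~\ref{lower} we assume $a\le a_0$ for an arbitrary fixed $a_0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H,b,\sigma,V_0$ and $a_0$.

\begin{lemma}\label{apriori}
There is $t_0\in\,]0,1]$, independent of $a$, such that $t_0<T_*$ and $V\ge c$ on $[0,t_0]$. For all $t<T_*$,
\[
\|V(t)\|_2\le C,\qquad m_1(t)\le C/a .
\]
For convex $F\in C^2(]0,\infty[)$ and $t_0\le t<T_*$,
\begin{equation}\label{speed}
\Big|\frac{\mathrm d}{\mathrm dt}\int F\dd\mu_t\Big|\le C\|F'(V(t))\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
1. The solution of $\mathrm dO=-bO\dd t+\sigma\dd W$ with $O(0)=0$ is
\[
O(t)=\sigma e^{-bt}W(t)+\sigma b\int_0^te^{-b(t-r)}\big(W(t)-W(r)\big)\dd r .
\]
Hence $L=\sup_t\|O(t)\|$ is finite. We have
\[
V(t)=e^{-bt}V_0+a\int_0^te^{-b(t-r)}V(r)^{-1}\dd r+O(t)\ge e^{-bt}V_0+O(t),
\]
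which together with Lemma~\ref{local} gives $t_0$. The path $U=V-O-L$ satisfies $U'=aV^{-1}-bU-bL$. Since $U\le V$, we have $\varphi(UV^{-1})\le1$. Therefore
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|U\|_2^2\le a-b\|U\|_2^2+bL\|U\|_2,
\]
and $\|V(t)\|_2\le C$ follows.

2. Let $\lambda\in[\frac12,1[$ and $a_\lambda=\lambda^{1-2H}a$, and let $P$ solve
\[
\mathrm dP=(a_\lambda P^{-1}-\lambda bP)\dd t+\sigma\dd W,\qquad P(0)=\lambda^{-H}V_0 .
\]
The process $\lambda^{-H}V(\lambda t)$ solves the same equation with the noise $\lambda^{-H}W(\lambda t)$. This noise has the same joint distribution with $V_0$ as $W$, so a trace-preserving isomorphism of the generated $C^*$-algebras carries one solution to the other. Thus $P$ has lifetime $T_*/\lambda$, and $\lambda^HP(t)$ has distribution $\mu_{\lambda t}$.

The difference $P-V$ is $C^1$. With $G=V^{-1/2}PV^{-1/2}\in\A_+$ we have
\[
\varphi\big((P-V)(a_\lambda P^{-1}-aV^{-1})\big)=a_\lambda+a-\varphi(aG+a_\lambda G^{-1})\le(\sqrt{a_\lambda}-\sqrt a)^2\le C(1-\lambda)^2 .
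\]
Consequently
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|P-V\|_2^2\le C(1-\lambda)^2-\lambda b\|P-V\|_2^2+(1-\lambda)b\|V\|_2\|P-V\|_2 .
\]
As $\|P(0)-V_0\|_2\le C(1-\lambda)$, we get $\|P(t)-V(t)\|_2\le C(1-\lambda)$ for all $t<T_*$. Then also $\|\lambda^HP(t)-V(t)\|_2\le C(1-\lambda)$. We apply \eqref{klein} to this pair, divide by $(1-\lambda)t$ and let $\lambda\to1$. This proves \eqref{speed}.

For $F(x)=x$, \eqref{speed} reads $|am_1(t)-b\varphi(V(t))|\le C$. This bounds $am_1$ for $t\ge t_0$, and step 1 bounds it for $t\le t_0$.
\end{proof}

We next estimate the kernel in terms of a lower bound on the spectrum.

\begin{lemma}\label{kernel}
Let $t_0\le t<T_*$ and $V\ge\eps>0$ on $[0,t]$. Put $\Lambda=a\eps^{-2}+b+1/t_0$. Then
\begin{equation}\label{Kinf}
\|K(t)\|\le C(1+\Lambda^{1-2H}).
\end{equation}
If $H=\frac14$, then moreover, for all $\zeta\in\M$,
\begin{equation}\label{K2}
\|K(t)\zeta\|_2\le C\sqrt{1+\log\Lambda}\ \sup_{r\le t}\|A(r)^{1/2}\zeta\|_2 .
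\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=1/\Lambda$. Then $\theta\le t_0\le1$, and $\|A(r)\|\le\Lambda$ for $r\le t$. Using \eqref{J}, we integrate by parts on $[0,t-\theta]$ in \eqref{K}:
\[
K(t)=\int_{t-\theta}^tw(t-r)J(t,r)A(r)\dd r+w(\theta)J(t,t-\theta)+\int_0^{t-\theta}w'(t-r)J(t,r)\dd r .
\]
The three terms have norms at most $C\Lambda\theta^{2H}$, $C\theta^{2H-1}$ and $\int_\theta^\infty|w'(s)|e^{-bs}\dd s\le C(1+\theta^{2H-1})$. This proves \eqref{Kinf}.

Now let $H=\frac14$ and take $\eta\in\M$ with $\|\eta\|_2=1$. Put $\eta_r=J(t,r)^*\eta$ and $\psi(s)=\|A(t-s)^{1/2}\eta_{t-s}\|_2$. By \eqref{J} we have $\partial_r\|\eta_r\|_2^2=2\|A(r)^{1/2}\eta_r\|_2^2$, and therefore
\[
\psi(s)\le\Lambda^{1/2},\qquad\int_s^t\psi(s')^2\dd s'\le\tfrac12\|\eta_{t-s}\|_2^2\le e^{-2bs}.
\]
We use the first bound on $[0,\theta]$. On $[\theta,1]$ and on the intervals $[n,n+1]$ we use the second bound and the Cauchy-Schwarz inequality. This gives
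\[
\int_0^ts^{-1/2}\psi(s)\dd s\le2+\sqrt{\log\Lambda}+\sum_{n\ge1}e^{-bn}.
\]
By \eqref{K},
\[
|\tau(\eta^*K(t)\zeta)|\le w(t_0)\|\zeta\|_2+\int_0^tw(s)\psi(s)\dd s\ \sup_{r\le t}\|A(r)^{1/2}\zeta\|_2 .
\]
Since $w(s)=\frac14\sigma^2s^{-1/2}$ and $\|\zeta\|_2\le b^{-1/2}\|A(t)^{1/2}\zeta\|_2$, taking the supremum over $\eta$ proves \eqref{K2}.
\end{proof}

Conversely, bounds on the kernel give a lower bound on the spectrum.

\begin{lemma}\label{moments}
Let $t_0<T<T_*$ and $D,M,\Theta>0$. Suppose that for every $t\in[t_0,T]$ we have $|k_t|\le D$, $m_2(t)\le M$ and
\[
\int\frac{|k_t(x,y)|+|k_t(y,x)|}{y}\dd\mu_t(y)\le\Theta\qquad\text{for $\mu_t$-almost all }x .
\]
Then, for all $t\in[t_0,T]$,
\[
\|V(t)^{-1}\|\le R:=20\max\Big\{\|V(t_0)^{-1}\|,\ \sqrt{b/a},\ \Theta/a,\ \sqrt{DM/a}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $B_p=4MR^{p-2}/p^2$. We show by induction that $m_p\le B_p$ on $[t_0,T]$ for all integers $p\ge2$. This suffices, since $m_p(t)^{1/p}\to\|V(t)^{-1}\|$ by the faithfulness of $\varphi$.

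The case $p=2$ is an assumption. Let $p\ge3$. Then $m_p(t_0)\le M(R/20)^{p-2}<B_p$. Suppose that $t\in\,]t_0,T]$ is the first time with $m_p(t)=B_p$, so that $m_p'(t)\ge0$. For $F(x)=x^{-p}/p$ we have
\[
\frac{F'(x)-F'(y)}{x-y}=\sum_{i=1}^{p+1}x^{-i}y^{-(p+2-i)} .
\]
In \eqref{FP} we estimate the terms $i=1$ and $i=p+1$ with $\Theta$, and the others with $D$. At time $t$ this yields
\begin{equation}\label{rec}
a\,m_{p+2}\le b\,m_p+\Theta\,m_{p+1}+D\sum_{i=2}^pm_i\,m_{p+2-i}.
\end{equation}
For $i+j=p+2$ we have $i^{-2}j^{-2}\le2p^{-2}(i^{-2}+j^{-2})$, and $\sum_{i\ge2}i^{-2}<1$. So the last sum in \eqref{rec} is at most $\sum_{i=2}^pB_iB_{p+2-i}\le16MB_p=16Mm_p$. Moments are log-convex, hence
\[
\frac{m_{p+2}}{m_{p+1}}\ge\frac{m_{p+1}}{m_p}\ge\frac{m_p}{m_{p-1}}\ge\frac{B_p}{B_{p-1}}\ge\frac R3 .
\]
Dividing \eqref{rec} by $m_{p+2}$ gives
\[
a\le\frac{9b}{R^2}+\frac{3\Theta}R+\frac{144DM}{R^2}\le\Big(\frac9{400}+\frac3{20}+\frac{144}{400}\Big)a<a,
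\]
a contradiction.
\end{proof}

Combining the last three lemmas gives the lower bound.

\begin{theorem}\label{lower}
If $H\ge\frac14$, then $T_*=\infty$ and $\inf_t\min\spec V(t)>0$. If $\frac14<H\le\frac12$ and $a\le a_0$, then $V(t)\ge c\,a^{(1+2H)/(4H-1)}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Fix $T\in\,]t_0,T_*[$ and let $\eps=\min_{t\le T}\min\spec V(t)$, which is positive. By Lemma~\ref{local} it suffices to bound $\eps$ from below independently of $T$. For any $D,M,\Theta$ as in Lemma~\ref{moments}, that lemma and the bound on $[0,t_0]$ give
\begin{equation}\label{master}
\frac1\eps\le C\Big(a^{-1/2}+\frac\Theta a+\sqrt{DM/a}\Big).
\end{equation}

1. Let $H>\frac14$. By \eqref{Kinf} we may take $D=C$ if $H\ge\frac12$, and $D=C(1+(a\eps^{-2})^{1-2H})$ otherwise, in both cases with $D\ge1$. Since $m_1\le C/a$, we may take $M=C/(a\eps)$ and $\Theta=CD/a$. Then \eqref{master} becomes $\eps^{-1}\le CDa^{-2}+C(Da^{-2}\eps^{-1})^{1/2}$, which implies
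\[
\eps^{-1}\le CDa^{-2}.
\]
For $H\ge\frac12$ this says $\eps\ge ca^2$. For $H<\frac12$ it says $\eps^{-1}\le Ca^{-2}+Ca^{-1-2H}\eps^{4H-2}$, so that $\eps\ge ca^2$ or $\eps^{4H-1}\ge ca^{1+2H}$. Since $(1+2H)/(4H-1)\ge2$ for $\frac14<H\le\frac12$, both assertions follow for $H>\frac14$.

2. Let $H=\frac14$. In the rest of the proof the constants may also depend on $a$, so that $m_1\le C$. We may assume $\ell:=\log(1/\eps)\ge1$. By \eqref{Kinf} we may take $D=C/\eps$.

Fix $t\in[t_0,T]$. For a Borel set $E$ let $e=1_E(V(t))$. For $r\le t$ we have
\[
\|A(r)^{1/2}(e\otimes1)\|_2^2=a\,\varphi(eV(r)^{-1})\,m_1(r)+b\varphi(e)\le C\min\{1,\mu_t(E)/\eps\}.
\]
The conditional expectation of $K(t)(e\otimes1)$ is $k_t(x,y)1_E(x)$, and conditional expectations contract $\|\cdot\|_2$. So \eqref{K2}, applied to $e\otimes1$ and in the same way to $1\otimes e$, gives
\begin{equation}\label{kL2}
\iint|k_t|^2\dd\mu_t\dd\mu_t\le C\ell,\qquad\int\big(|k_t(x,y)|^2+|k_t(y,x)|^2\big)\dd\mu_t(y)\le\frac{C\ell}\eps
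\end{equation}
for $\mu_t$-almost all $x$.

3. We use \eqref{FP} with $F(x)=x\log x-x$. The inequality between the logarithmic and the geometric mean reads
\[
0\le\frac{\log x-\log y}{x-y}\le\frac1{\sqrt{xy}} .
\]
By \eqref{kL2}, the double integral in \eqref{FP} therefore has modulus at most $Cm_1(t)\sqrt\ell\le C\sqrt\ell$. Taking $y=1$ shows $(\log x)^2\le x+1/x$, so the left side of \eqref{FP} is bounded by \eqref{speed}. Moreover $|x\log x|\le1+x^2$, and $x^{-1}\log x\le1$ for $x\ge1$. What remains of \eqref{FP} is
\[
\int_{x\le1}\frac{\log(1/x)}x\dd\mu_t(x)\le C\sqrt\ell .
\]
Together with $m_1\le C$ this gives
\begin{equation}\label{split}
\int_{y\le\sqrt\eps}\frac{\mathrm d\mu_t(y)}y\le\frac C{\sqrt\ell},\qquad\int_{y>\sqrt\eps}\frac{\mathrm d\mu_t(y)}{y^2}\le\frac C{\sqrt\eps}.
\end{equation}
Hence $m_2(t)\le C\eps^{-1}\ell^{-1/2}+C\eps^{-1/2}$. We also split the integral that defines $\Theta$ at $y=\sqrt\eps$. Below this point we use $|k_t|\le C/\eps$, and above it the Cauchy-Schwarz inequality and \eqref{kL2}. By \eqref{split} the integral is at most $C\eps^{-1}\ell^{-1/2}+C\ell^{1/2}\eps^{-3/4}$. Since $\ell\eps^{1/4}\le C$, we may take
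\[
M=\Theta=C\eps^{-1}\ell^{-1/2}.
\]
Multiplying \eqref{master} by $\eps$ now gives $1\le C(e^{-\ell}+\ell^{-1/4})$. Thus $\ell\le C$, independently of $T$.
\end{proof}

We turn to the opposite direction. Its starting point is a linear inequality that holds for every free convolution with a semicircular distribution.

\begin{lemma}\label{edge}
There is an integrable $C^1$ function $f:\mathbb R\to\mathbb R$, with $f$ and $f'$ bounded and $I:=\int_0^\infty f(y)\dd y>0$, that has the following property. Put $f_x(y)=x^{-2}f(y/x)$. If $Y$ is self-adjoint and free from a centered semicircular element $S$ of variance $v>0$, then
\[
\varphi\big(f_x(Y+S)\big)\le1/v\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
Replacing $Y,S$ by $Y/x,S/x$, we may assume $x=1$. Let $z_1,z_2$ lie in the upper half-plane. With $g$ as in (F3), so do the points $\omega_j=z_j+vg(z_j)$. Put
\[
p_{jk}=\varphi\big((Y+S-z_j)^{-1}(Y+S-\bar z_k)^{-1}\big),\qquad n_{jk}=\varphi\big((Y-\omega_j)^{-1}(Y-\bar\omega_k)^{-1}\big).
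\]
The resolvent identity and (F3) give
\[
(z_j-\bar z_k)p_{jk}=g(z_j)-\overline{g(z_k)}=(\omega_j-\bar\omega_k)n_{jk}.
\]
Hence $\omega_j-\bar\omega_k=(z_j-\bar z_k)(1+vp_{jk})$, which is not zero, and $1-vn_{jk}=(1+vp_{jk})^{-1}$. Since $(n_{jk})$ is a Gram matrix, $2\re n_{12}\le n_{11}+n_{22}$. As $p_{11},p_{22}\ge0$, it follows that
\[
\frac2{|1+vp_{12}|}\ge2\re\frac1{1+vp_{12}}\ge\frac1{1+vp_{11}}+\frac1{1+vp_{22}}\ge\frac1{1+vp_{22}} .
\]
So $1+v\re p_{12}\le2(1+vp_{22})$. This says $\varphi(f(Y+S))\le1/v$ for
\[
f(y)=\re\frac1{(y-z_1)(y-\bar z_2)}-\frac2{|y-z_2|^2}.
\]
Choose $z_1=-\frac18+i\delta$ and $z_2=-1+i\delta$. As $\delta\to0$, dominated convergence gives $\int_0^\infty f\to\frac87\log8-2>0$. Any sufficiently small $\delta>0$ will do.
\end{proof}

For $\eps\in[0,1]$ we define the non-increasing function
\[
\Gamma(\eps)=\begin{cases}1,&H<\frac14,\\[1pt]1+\log(1/\eps),&H=\frac14,\\[1pt]\eps^{-(4H-1)/(1+2H)},&H>\frac14,\end{cases}
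\]
with $\Gamma(0)=\infty$ in the last two cases.

\begin{theorem}\label{upper}
There is $c_1>0$, depending only on $H$, with the following property. Let $\sigma=1$ and $\eps=\min\{1,\sqrt\gamma\}$. Suppose that one of the following holds:
\begin{itemize}
\item[a)] $\varphi(V_0)\le c_1$ and $T_*>1$;
\item[b)] $b\ge1$ and $T_*=\infty$.
\end{itemize}
Then $a\,\Gamma(\eps)\ge c_1$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $H$. Put
\[
u(t)=\varphi(V(t)),\qquad\rho=am_1+bu,\qquad\Phi(T)=a\int_0^Tm_1(t)\dd t .
\]
The trace of \eqref{V} is $u'=am_1-bu$. Since $u\ge0$, for $T<T_*$ we get
\begin{equation}\label{budget}
b\int_0^Tu\dd t\le u(0)+\Phi(T),\qquad\int_0^T\rho\dd t\le u(0)+2\Phi(T).
\end{equation}

1. We freeze the drift for a short time, a device known from the study of densities of classical SDEs (cf.\ \cite{FP}). The path $Z=V-W$ satisfies $\|Z'\|_1\le\rho$. Let $0<h\le t<T_*$. By (F2) and Lemma~\ref{local} we can write $Z(t-h)+W(t)=Y+S$, where $S$ is centered semicircular of variance $v\ge ch^{2H}$ and free from $Y$. Moreover
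\begin{equation}\label{freeze}
\|V(t)-Y-S\|_1\le\int_{t-h}^t\rho\dd r .
\end{equation}
Since $\varphi(S(Y+S))=v$ and $\|S\|=2\sqrt v$, we have $\|Y+S\|_1\ge\sqrt v/2$. We use this with $h=1$ at the time $t+1$, where $\|V(t+1)\|_1=u(t+1)$ by positivity. It gives a constant $c_2>0$ with
\begin{equation}\label{push}
c_2\le u(t+1)+\int_t^{t+1}\rho\dd r=u(t)+2a\int_t^{t+1}m_1\dd r\qquad\text{for }0\le t<T_*-1 .
\end{equation}

2. By Lemma~\ref{edge}, \eqref{lip} and \eqref{freeze},
\begin{equation}\label{test}
\int f_x\dd\mu_t\le Ch^{-2H}+Cx^{-3}\int_{t-h}^t\rho\dd r .
\end{equation}
We choose $h=h(x)=x^{3/(1+2H)}$, so that
\[
h(x)^{-2H}=x^{-3}h(x)=x^{-6H/(1+2H)} .
\]
This choice satisfies $h\le t$ for $x\le x_t:=\min\{1,t\}^{(1+2H)/3}$.

Fix $L\ge1$ such that $\int_0^sf\ge I/2$ for all $s\ge L$. Let $T<T_*$, and let $\eps_T>0$ be the largest number in $]0,1]$ with $V\ge\eps_T$ on $[0,T]$. Let $0<t\le T$. If $x_t>\eps_T/L$, then for $y\ge\eps_T$
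\[
\int_{\eps_T/L}^{x_t}f_x(y)\dd x=\frac1y\int_{y/x_t}^{Ly/\eps_T}f(s)\dd s\ge\frac I{2y}-\frac{\|f\|_\infty}{x_t}.
\]
Integrating against $\mu_t$ and using \eqref{test}, we obtain
\[
m_1(t)\le\frac C{x_t}+C\int_{\eps_T/L}^1\Big(h(x)^{-2H}+x^{-3}\int_{\max\{0,t-h(x)\}}^t\rho\dd r\Big)\dd x .
\]
If $x_t\le\eps_T/L$, the same bound holds because $m_1(t)\le1/\eps_T\le1/x_t$.

We integrate this bound over $t\in\,]0,T]$. Since $(1+2H)/3<1$, we have $\int_0^Tx_t^{-1}\dd t\le C+T$. By Fubini's theorem, the inner integral of $\rho$ contributes at most $h(x)\int_0^T\rho$. Finally,
\[
\int_{\eps_T/L}^1x^{-6H/(1+2H)}\dd x\le C\,\Gamma(\eps_T)\le C\,\Gamma(\eps).
\]
The threshold enters here, as $6H/(1+2H)<1$ exactly when $H<\frac14$. With $\kappa=a\Gamma(\eps)$ and \eqref{budget}, we arrive at
\[
\Phi(T)\le C_2\kappa\big(1+T+u(0)+2\Phi(T)\big).
\]

3. We may assume $\kappa\le1/(4C_2)$. Then
\begin{equation}\label{Phi}
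\Phi(T)\le2C_2\kappa\,(1+T+u(0))\qquad\text{for all }T<T_* .
\end{equation}
In case a) we use \eqref{push} with $t=0$ and get $c_2\le u(0)+4C_2\kappa(2+u(0))$. If $c_1\le\min\{1,c_2/2\}$, this gives $\kappa\ge c_2/(24C_2)$.

In case b) we integrate \eqref{push} over $[0,T]$. By \eqref{budget}, $b\ge1$ and \eqref{Phi},
\[
c_2T\le u(0)+3\Phi(T+1)\le u(0)+6C_2\kappa\,(2+T+u(0)).
\]
Letting $T\to\infty$ gives $\kappa\ge c_2/(6C_2)$. Any sufficiently small $c_1$ works in both cases.
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
Part 1 and the lower bounds in part 3 follow from Theorem~\ref{lower}. For the rest we rescale. Given $\lambda,\nu>0$, the process $\nu^{-1}V(\lambda t)$ solves \eqref{V} with the free fractional Brownian motion $\lambda^{-H}W(\lambda t)$ and the coefficients
\[
\big(a\lambda\nu^{-2},\ b\lambda,\ \sigma\lambda^H\nu^{-1}\big).
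\]

1. For the upper bounds in part 3 we choose $\lambda,\nu$ so that $b=\sigma=1$. This multiplies $a$ and $\gamma$ by factors that do not depend on $a$. Since $T_*=\infty$, Theorem~\ref{upper}\,b) gives $\Gamma(\min\{1,\sqrt\gamma\})\ge c_1/a$. For $a<c_1$ this forces $\gamma<1$, and solving for $\gamma$ gives both upper bounds. For the remaining values of $a$ it is enough that $\gamma\le\|X_0\|$.

2. Let $H<\frac14$. The rescaling divides each of $X_0$, $a/b$ and $x_*$ by $\nu^2$, so it preserves the hypotheses of part 2. Since $H\ne\frac12$, it can turn $(a,\sigma)$ into any pair of positive numbers.

For the first implication we normalize $\sigma=1$ and $a=c_1/2$. Then $x_*$ depends only on $H$. If $c_H$ is small enough, the hypothesis implies $\varphi(V_0)\le\varphi(X_0)^{1/2}\le c_1$ or $b\ge1$. As $\Gamma\equiv1$ and $a<c_1$, Theorem~\ref{upper} excludes $T_*=\infty$. Lemma~\ref{local} then gives $\gamma=0$.

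3. For the second implication we normalize $a=1$ and $\sigma=\frac1{100}$. If $C_H$ is large enough, the hypothesis implies $V_0\ge1$ and $b\le\frac12$. The solution $U$ of $U'=U^{-1}-bU$ with $U(0)=V_0$ satisfies
\[
U(t)^2=e^{-2bt}V_0^2+\frac{1-e^{-2bt}}b\ge1+2(1-b)\int_0^te^{-2br}\dd r\ge2-e^{-t}.
\]
So $U\ge1$ and $U(1)\ge\frac54$. As long as $t\le1$ and $V\ge\frac12$, we have $\|V^{-1}-U^{-1}\|\le2\|V-U\|$, and Gronwall's lemma gives
\[
\|V(t)-U(t)\|\le2\sigma e^{5/2}<\tfrac14 .
\]
Hence $V$ exists on $[0,1]$, with $V\ge\frac34$ there and $V(1)\ge1$. About the noise we used only that $\|W(t)-W(s)\|\le2$ for $|t-s|\le1$. So the argument can be repeated on every interval $[n,n+1]$, which gives $T_*=\infty$ and $\gamma>0$.
\end{proof}

In particular, there is no Hurst index at which positivity for all initial values depends on the choice of $a,b,\sigma>0$.

\begin{corollary}
For $H\in\,]0,1[$ the following are equivalent.
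\begin{enumerate}
\item $H\ge\frac14$.
\item For all constants $a,b,\sigma>0$ and all $X_0\in\A_+$ free from $W$, the free fractional CIR process belongs to $C([0,\infty[,\A_+)$.
\item There are constants $a,b,\sigma>0$ for which the process has infinite lifetime from every scalar initial value $X_0>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement implies the second by part 1 of Theorem~\ref{main}, and the second implies the third. If $H<\frac14$, then by part 2 the initial value $X_0=c_Hx_*$ contradicts the third.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AMN} E. Al\`os, O. Mazet and D. Nualart. Stochastic calculus with respect to Gaussian processes. \emph{Ann. Probab.} 29, 2001.
\bibitem{Bia} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46, 1997.
\bibitem{BS1} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
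\bibitem{BS2} P. Biane and R. Speicher. Free diffusions, free entropy and free Fisher information. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.
\bibitem{CIR} J. C. Cox, J. E. Ingersoll and S. A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53, 1985.
\bibitem{DS} A. Deya and R. Schott. Integration with respect to the non-commutative fractional Brownian motion. arXiv:1803.04834.
\bibitem{Fel} W. Feller. Two singular diffusion problems. \emph{Ann. of Math.} 54, 1951.
\bibitem{FPS} H. Fink, H. Port and G. Schl\"uchtermann. Free CIR processes. arXiv:1912.11714.
\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 2010.
\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum. Volatility is rough. \emph{Quant. Finance} 18, 2018.
\bibitem{Hes} S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6, 1993.
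\bibitem{HNS} Y. Hu, D. Nualart and X. Song. A singular stochastic differential equation driven by fractional Brownian motion. \emph{Statist. Probab. Lett.} 78, 2008.
\bibitem{JKN} D. A. Jekel, T. A. Kemp and E. A. Nikitopoulos. Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$. arXiv:2609.23948.
\bibitem{Kar} V. Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.} 10, 1968.
\bibitem{MY1} Yu. Mishura and A. Yurchenko-Tytarenko. Fractional Cox-Ingersoll-Ross process with non-zero ``mean''. arXiv:1804.01677.
\bibitem{MY2} Yu. Mishura and A. Yurchenko-Tytarenko. Fractional Cox-Ingersoll-Ross process with small Hurst indices. arXiv:2001.03029.
\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
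\bibitem{NPWYZ} Y. Niu, Z. Peng, J. Wei, Z. Yin and D. Zeng. A positivity-preserving numerical method for the free Cox-Ingersoll-Ross equation. arXiv:2610.39631.
\bibitem{NT} I. Nourdin and M. S. Taqqu. Central and non-central limit theorems in a free probability setting. \emph{J. Theoret. Probab.} 27, 2014.
\bibitem{WY} J. Wei and Z. Yin. Well-posedness and stationary distribution of free stochastic differential equations. arXiv:2606.31528.
\end{thebibliography}
}

\end{document}
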